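\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\err}{err}

\title{Community Detection for Contextual-LSBM with Arbitrary Unknown Attributes: A Sharp Reduction to Supervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp error rates for community detection with node attributes have so far required attribute distributions that are known or Gaussian. We study the Contextual Labeled Stochastic Block Model (CLSBM) when these distributions are an unknown member of an \emph{arbitrary} family. Let $\kappa$ be the Kullback--Leibler information in the edges of one node. Suppose that a classifier has error $e^{-E}$ when it is given $m$ training nodes of known community and a fraction $t$ of the edges of the test node. We prove that all $n$ nodes can then be clustered, with no training nodes, at the same error exponent and up to $O(1/\kappa)$ further mistakes, whenever
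\[
mE+(n-m)t\kappa\le n\kappa .
\]
We also prove that the constant on the right cannot be increased. At error level $\delta$, a network is therefore worth $n\kappa/\log(1/\delta)$ training nodes. This holds even far below the Kesten--Stigum threshold, where the network alone is useless. Together with lower bounds valid for every family, it shows that the minimax exponent of community detection equals that of supervised classification whenever the latter is reached within this budget. As a special case, the known exponent for the Gaussian CLSBM is attained with unknown means and unknown covariance. The results are information-theoretic.
\end{abstract}

\section{Introduction}

Community detection asks for a hidden partition of the nodes of a network. Its standard model is the Stochastic Block Model (SBM) \cite{HLL}, in which the law of an edge depends only on the communities of its endpoints. The labeled SBM (LSBM) \cite{HLM,YP} allows several types of edges. The Contextual-LSBM (CLSBM) of Jin, Zhang and Zhang \cite{JZZ} also gives each node an attribute whose law depends on its community.

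For isotropic Gaussian attributes, \cite{JZZ} gives a lower bound of the form $ne^{-(1+o(1))nD}$ on the expected number of misclassified nodes. It notes that the optimal rate for arbitrary attributes had not been studied. A bound of this kind describes the classification of one node when all other communities and all distributions are known. Real attributes are documents, images or long vectors with unknown dependence. Their distributions have to be learned, and no node of known community is available to learn from. The general question is how much of this missing supervision the network can supply.

In this paper we answer that question without any structural assumption on the attributes. We compare community detection with supervised classification over the same family of distributions. One inequality tells when an error exponent of the supervised problem carries over, and its constant is optimal. The inequality involves the Kullback--Leibler divergence of the network, whereas the familiar thresholds of the SBM involve the Chernoff--Hellinger divergence. It does not require the network to be informative by itself.

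\subsection{Organization}
Section~\ref{sec:related} discusses earlier work and our contributions. Section~\ref{sec:model} defines the model. Section~\ref{sec:upper} states the main theorem, Section~\ref{sec:lower} its converses, and Section~\ref{sec:cons} the resulting optimal rates. Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and use natural logarithms. Entropy and mutual information are $H$ and $I$. Besides $\KL$ and $\chi^2$ we use $h^2(Q,Q')=\sum_l(\sqrt{Q(l)}-\sqrt{Q'(l)})^2$. For $\sigma,\tau\in[K]^n$, $\Ham(\sigma,\tau)$ is the Hamming distance, and $\loss(\sigma,\tau)=\min_\pi\Ham(\sigma,\pi\circ\tau)$, where $\pi$ ranges over the permutations of $[K]$. Positive constants $c,C$ may change from line to line and depend only on $\boldsymbol\alpha$ and $\eta$ below. Constants in $O(\cdot)$ and $\lesssim$ may depend on anything that is fixed as $n\to\infty$.

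\section{Related work and main contributions}\label{sec:related}

Without attributes, the exact recovery threshold is given by the Chernoff--Hellinger divergence \cite{AS}, and the optimal misclassification exponent is known for the SBM \cite{ZZ} and the LSBM \cite{YP,APY}. Gaussian attributes are treated in \cite{DSMM,AFW,BTB,JZZ}. For general attribute distributions, Dreveton et al.\ \cite{DFF} and Asadi et al.\ \cite{ADJP} determine exact recovery thresholds when the distributions are given. We know of no earlier result for an arbitrary unknown family.

In learning theory, the idea that one conditionally independent view of the data can supervise another goes back to co-training \cite{BM}. The closest general tool is the reduction of Hopkins et al.\ \cite{HKLM}, related to the covers of \cite{BI}. It runs a learner on all labelings of its training set and selects one of the outputs. In our setting this guarantees an error of order $m/(n\kappa)$, and we use it as a first step. Theorem~\ref{thm:main} improves that error to $e^{-(1-o(1))n\kappa/m}$, which is optimal by Theorem~\ref{thm:sharp}. It also retains the contribution of a node's own edges to the exponent.

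The main technical contributions are two comparisons of mutual information that hold for arbitrarily dependent community assignments. Lemma~\ref{lem:pairs} shows that, near the truth, a network is as informative as independent observations of the individual nodes. Each edge counts in full for both endpoints. Lemma~\ref{lem:single} then trades these observations for training nodes at the optimal rate.

Several other ingredients are borrowed. The interpolation is in the style of Franz and Leone \cite{FL}, and a Gaussian comparison of the same kind is in \cite{AL}. Replacing channels one at a time is the usual argument for the ``more capable'' order of K\"orner and Marton \cite{KM}. Bounding an error by an increment of information follows area-theorem arguments in coding \cite{KKMPSU}. That a rare symbol carries a Kullback--Leibler divergence is Verd\'u's capacity per unit cost \cite{V}. Theorem~\ref{thm:two}(ii) is an application of information percolation \cite{PW,AB}, and Theorem~\ref{thm:two}(iii) adapts the reduction to one node in \cite{ZZ}.

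\section{Model description and main result}

\subsection{Model definition}\label{sec:model}

The number $K\ge2$ of communities and the positive probability vector $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)$ are fixed. Everything else may depend on $n$.

\begin{definition}[CLSBM with attribute family $\mathcal F$]
Let $\mb P=(P_{ab})_{a,b\in[K]}$, where $P_{ab}=P_{ba}$ is a distribution on the edge labels $\{0,\dots,L\}$. Let $\mathcal F$ be any set of $K$-tuples $f=(f_1,\dots,f_K)$ of densities with respect to a common $\sigma$-finite measure on a standard Borel space. The communities $\sigma_1,\dots,\sigma_n$ are i.i.d.\ with law $\boldsymbol\alpha$. Given $\sigma$, the edge labels $A_{ij}\sim P_{\sigma_i\sigma_j}$, $i<j$, and the attributes $x_i\sim f_{\sigma_i}$ are independent.
\end{definition}

An estimator observes $\mb A=(A_{ij})$ and $\mb X=(x_i)$ and may be randomized. It knows $\boldsymbol\alpha$, $\mb P$ and $\mathcal F$, but not $f$. Unknown $\mb P$ is treated in Remark~\ref{rem:P}. The minimax misclassification rate is
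\[
R:=\inf_{\hat\sigma}\sup_{f\in\mathcal F}\frac1n\,\E\loss(\sigma,\hat\sigma).
\]
We measure the network by
\[
\kappa_{ab}:=n\sum_{k}\alpha_k\KL(P_{ak}\Vert P_{bk}),\qquad \kappa:=\min_{a\ne b}\kappa_{ab},
\]
and write its Chernoff--Hellinger function as
\[
D_{ab}(s):=n\sum_k\alpha_k\Bigl(1-\sum_lP_{ak}(l)^{1-s}P_{bk}(l)^s\Bigr),\qquad 0\le s\le 1 .
\]
For two equal communities with small edge probabilities $p/n$ and $q/n$, we have $\kappa\sim\frac{p-q}2\log\frac pq$, while $\max_sD_{12}(s)\sim\frac12(\sqrt p-\sqrt q)^2$.

\begin{assumption}\label{ass}
There is a constant $\eta$ such that $0<P_{ab}(l)\le\eta P_{a'b'}(l)$ for all $a,b,a',b',l$, and $0<\kappa_{ab}\le\eta\kappa$ for all $a\ne b$.
\end{assumption}

This assumption is in force throughout, and it concerns only the network. Its first part is the bounded-ratio condition of \cite{YP,JZZ}. Its second part says that the network separates all pairs of communities to a comparable degree. There is no restriction on $L$ or on the degrees, and $\kappa$ may tend to zero.

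\begin{definition}[Supervised risk]
For $t\ge0$, let $W_a^t$ be the law of independent Poisson counts $(N_{kl})$ with means $tn\alpha_kP_{ak}(l)$. A \emph{profile of intensity $t$} of node $i$ is a draw from $W^t_{\sigma_i}$, independent of everything else given $\sigma_i$. For $0\le m\le n-1$, let $S_t(m)$ be the minimax error probability over $\mathcal F$ for predicting $\sigma_n$ from $\mb X$, the communities $\sigma_1,\dots,\sigma_m$ of $m$ \emph{training nodes}, and a profile of intensity $t$ of node $n$.
\end{definition}

A profile is the Poisson version of a fraction $t$ of a node's edges, with the communities of the other endpoints disclosed. Thus $S_0(m)$ is the usual risk of semi-supervised classification. Every guarantee for a supervised learner with $m$ examples bounds it from above.

\subsection{Upper bound on the misclassification rate}\label{sec:upper}

\begin{theorem}[Reduction to supervised classification]\label{thm:main}
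Let $E\to\infty$, $t\in[0,1]$ and $\limsup m/n<1$, and assume
\begin{equation}\label{eq:budget}
mE+(n-m)t\kappa\le n\kappa .
\end{equation}
For every family $\mathcal F$ with $S_t(m)\le e^{-E}$, every fixed $\eps>0$ and all large $n$,
\begin{equation}\label{eq:main}
R\le e^{-(1-\eps)E}+O\Bigl(\frac1{n\kappa}\Bigr).
\end{equation}
If $m=o(n)$ and $t=1$, condition \eqref{eq:budget} may be replaced by $mE\le n\kappa$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Condition \eqref{eq:budget} is a budget. The network supplies $n\kappa$ nats, a training node costs $E$ nats, and the profile of any other node costs $t\kappa$ nats. For $t=0$, the network replaces $n\kappa/E$ training nodes. For $t=1$ the condition holds as soon as $E\le\kappa$, whatever $m$ is. So down to the error $e^{-\kappa}$, the network replaces any fixed fraction, less than one, of all the nodes. The last term of \eqref{eq:main} amounts to $O(1/\kappa)$ nodes, which is $o(1)$ when $\kappa\to\infty$.

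\begin{remark}\label{rem:P}
Let $L$ be bounded. Suppose $\mb P$ is only known to lie in a class whose members all satisfy the hypotheses of Theorem~\ref{thm:main} with the same $\eta,m,t,E$. Then a single estimator satisfies \eqref{eq:main} over the class, with $O(\log n/(n\kappa))$ as the last term. The proof is in Appendix~\ref{app:cor}.
\end{remark}

\subsection{Lower bounds on the misclassification rate}\label{sec:lower}

The first converse shows that Theorem~\ref{thm:main} becomes false if the budget is enlarged by any constant factor.

\begin{theorem}[The budget is sharp]\label{thm:sharp}
Fix $\eps\in(0,1)$. Let $m\le n-1$, $t\in[0,1]$, $E\to\infty$ and $E\le(1-\eps)\log m$. Assume that $t=0$ or $m\ge\eps n$, and that
\[
(1+\eps)n\kappa\le mE+(n-m)t\kappa\le n\kappa/\eps .
\]
There are a constant $c_\eps>0$ and, for large $n$, a finite family $\mathcal F$ such that
\[
S_t(m)\le e^{-E}\qquad\text{and}\qquad R\ge e^{-(1-c_\eps)E}.
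\]
When $t=0$ this family even has $S_0(m)\le\exp(-m^{\eps/2})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Here $1/(n\kappa)=o(e^{-E})$, so \eqref{eq:main} does fail. The family exists for every network that satisfies Assumption~\ref{ass}. The next theorem bounds $R$ from both sides for every family and every $n$.

\begin{theorem}[Two-sided comparison]\label{thm:two}
Put $S_0(n):=0$. For every $\mathcal F$,
\begin{enumerate}
\item[(i)] $R\le C\bigl(S_0(m)+e^{-cn\kappa/m}+1/(n\kappa)\bigr)$ for $1\le m\le n$;
\item[(ii)] $R\ge cS_0(m)-Ce^{-cn\kappa}$ for $Cn\kappa\le m\le n-1$;
\item[(iii)] $R\ge cS_{1+\xi}(n-1)-Ce^{-c\xi^2n}$ for $0<\xi\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

By (i) and (ii), community detection with a weak network is semi-supervised classification with about $n\kappa$ training nodes, up to the logarithmic factor that Theorem~\ref{thm:sharp} shows to be unavoidable. For example, let $K=2$ and let the community be a function of the attribute from a class of VC dimension $V\ge1$. Then $S_0(m)\le V/m$ \cite{HLW}, and (i) gives $R\le C\frac V{n\kappa}\log\frac{n\kappa}V$ for $n\kappa\ge2V$.

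\subsection{Optimal rates}\label{sec:cons}

\begin{corollary}[Minimax exponent]\label{cor:exp}
Let $E:=-\log S_1(n-1)$ satisfy $E\to\infty$ and $E=o(n)$. Suppose that $S_1(m)\le e^{-(1-o(1))E}$ for some $m$ such that either
\[
m=o(n)\ \text{ and }\ mE\le n\kappa,\qquad\text{or}\qquad\limsup m/n<1\ \text{ and }\ E\le\kappa .
\]
Then, for every fixed $\eps>0$ and all large $n$,
\begin{equation}\label{eq:exp}
e^{-(1+\eps)E}\le R\le e^{-(1-\eps)E}+O\bigl(1/(n\kappa)\bigr).
\end{equation}
\end{corollary}

For known attribute distributions the hypothesis on $m$ holds with $m=0$. For an unknown family, take two communities with edge probabilities $p/n$ and $q/n$, where $p\ne q$ are positive constants. Below the Kesten--Stigum threshold this network alone does no better than guessing \cite{MNS}. Yet if $S_1(m)=n^{-\beta+o(1)}$ for all $m=n^{1-o(1)}$, with $0<\beta\le1$, then $R=n^{-\beta+o(1)}$.

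For Gaussian attributes $\mathcal N(\boldsymbol\mu_a,\boldsymbol\Sigma)$ on $\mathbb R^d$, put
\[
\mathcal E(\boldsymbol\mu,\boldsymbol\Sigma):=\min_{a\ne b}\max_{0\le s\le1}\Bigl\{D_{ab}(s)+\frac{s(1-s)}2\Delta_{ab}^2\Bigr\},\qquad
\Delta_{ab}:=\|\boldsymbol\Sigma^{-1/2}(\boldsymbol\mu_a-\boldsymbol\mu_b)\|_2 .
\]
In the setting of \cite{JZZ}, $\mathcal E(\boldsymbol\mu,\mb I_d)$ agrees to first order with the expression for $nD$ in Remark~1 of that paper. (The initial definition of $D$ there optimizes the two terms separately, which can give a larger value.)

\begin{corollary}[Gaussian attributes]\label{cor:gauss}
Let $E=\mathcal E(\boldsymbol\mu^0,\mb I_d)\to\infty$ for some $\boldsymbol\mu^0$, and let $\mathcal F$ consist of all $(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ0$ and $\mathcal E(\boldsymbol\mu,\boldsymbol\Sigma)\ge E$. If $(d+E)(1+E/\kappa)=o(n)$, then \eqref{eq:exp} holds.
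\end{corollary}

No bound on the means or on the conditioning of $\boldsymbol\Sigma$ is needed. Finally, the budget yields a new threshold at $\kappa=\log n$.

\begin{corollary}[Vanishing number of mistakes]\label{cor:exact}
Fix $\eps\in(0,1/2)$. If $\kappa\ge(1+\eps)\log n$, then $nR\to0$ for every family with $S_1(m)\le n^{-1-\eps}$ for some $m$ with $\limsup m/n<1$. If $\eps\log n\le\kappa\le(1-\eps)\log n$, then some family with this property has $nR\ge n^{\eps/3}$ for large $n$.
\end{corollary}
\begin{proof}
The three corollaries are proved in Appendix~\ref{app:cor}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined how much supervision a network can replace, uniformly over all families of attribute distributions. Within the budget \eqref{eq:budget}, every error exponent for supervised classification is also one for community detection. Our estimators come from the minimax theorem, and we make no claim about their running time. It remains open which families admit an efficient reduction. So does the case where some pairs of communities are separated by the attributes only.

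\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Conventions for all appendices.}
Randomized rules with finitely many actions form a convex weak-$*$ compact subset of $L^\infty$. The risk under each $f$ is linear and continuous on this set. By the minimax theorem, $R$ and $S_t(m)$ are therefore the suprema of the corresponding Bayes risks over finitely supported priors on $\mathcal F$. We always work under such a prior. The nodes are then exchangeable. By permuting them at random before estimation, we may assume that the pairs $(\sigma_i,\hat\sigma_i)$ are exchangeable for any estimator $\hat\sigma$.

We write $P_\tau$ for the law of $\mb A$ given $\sigma=\tau$, and
\[
B(\sigma,\tau):=\sum_{i<j}h^2(P_{\sigma_i\sigma_j},P_{\tau_i\tau_j}).
\]
An assignment is \emph{balanced} if every community $k$ has at least $\alpha_kn/2$ nodes. Finally, $\sigma'$ denotes a sample from the posterior of $\sigma$ given $(\mb X,\mb A)$. It is itself an estimator.

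The proof has four parts. We define a supervised experiment $Z$, and then confine $\sigma$ to a small ball. Inside this ball, most of the network is already as informative as $Z$. Since $Z$ nearly determines $\sigma$, the remaining edges add little information, and this forces $\sigma'$ to be close to $\sigma$. We use the lemmas of Appendix~\ref{app:lem} and Theorem~\ref{thm:two}(i), whose proofs are independent of this one.

\subsection{Part 1: a supervised experiment}

Let $\eps<1/2$. It suffices to prove \eqref{eq:main} along a further subsequence of any given subsequence. The claim is trivial if $n\kappa$ is bounded. So assume that $n\kappa\to\infty$, and that $\kappa$ is either bounded or tends to infinity. Decreasing $E$ preserves the hypotheses, so assume $E\le2\log(n\kappa)$. If $\kappa\ge CE$ with $C$ large, Theorem~\ref{thm:two}(i) with $m=n$ gives the claim. So assume $\kappa\le CE$.

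The last sentence of the theorem now reduces to the main case. Indeed $t_0=1-mE/(n\kappa)$ satisfies \eqref{eq:budget}, and by \eqref{eq:thin},
\[
S_{t_0}(m)\le K^2e^{CmE/n+C\sqrt\kappa}S_1(m)\le e^{-(1-o(1))E}.
\]

Choose a prior whose Bayes risk is at least $R/2$. Fix a small $\xi>0$ and put
\[
\rho:=\frac mn+\frac{\xi\kappa}E,\qquad E':=(1-6\xi)E,\qquad
t':=\begin{cases}(1-6\xi)t&\text{if }\kappa\to\infty,\\0&\text{if $\kappa$ is bounded.}\end{cases}
\]
For small $\xi$ we have $\limsup\rho<1$. Since $t\le1$, \eqref{eq:budget} remains true with $\kappa_{ab}$ in place of $\kappa$. Hence
\begin{equation}\label{eq:slack}
\rho E'+(1-\rho)t'\kappa_{ab}\le(1-5\xi)\kappa_{ab}\qquad(a\ne b).
\end{equation}
Let $Z$ contain, independently for each node, a profile of intensity $t'$ and, with probability $\rho$, its community. Let $\tau^Z$ be the nodewise Bayes estimate of $\sigma$ from $(\mb X,Z)$.

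As $m\le n\kappa/E$, we have $n\rho\ge(1+\xi)m$. Also $n\rho\ge\xi n\kappa/(2\log(n\kappa))$. By the Chernoff bound, the probability that $Z$ reveals fewer than $m$ of $n-1$ given nodes is $O(1/(n\kappa))$. Together with \eqref{eq:thin} and $\kappa\le CE$, this gives
\begin{equation}\label{eq:Z}
\E\Ham(\sigma,\tau^Z)\lesssim n\delta,\qquad\delta:=e^{-(1-C_0\xi)E}+\frac1{n\kappa},
\end{equation}
where $C_0\ge6$ does not depend on $\xi$. It remains to prove $\E\loss(\sigma,\sigma')\lesssim n\delta$. The theorem then follows by taking $C_0\xi<\eps$.

\subsection{Part 2: localization}

Fix $\gamma\in(0,1)$ so small that the factor $1-C\gamma$ in Lemma~\ref{lem:pairs} is at least $1-\xi$. Put each pair of nodes independently into a set $\Omega_0$ with probability $\gamma/2$. Let $\Omega$ be the set of the other pairs.

We build a list $\mathcal L\subset[K]^n$ that depends only on $\mb X$. If $\kappa\to\infty$, take $\mathcal L=[K]^n$. If $\kappa$ is bounded, \eqref{eq:thin} gives $S_0(m)\lesssim e^{-E}$. In that case, for each of the $K^m$ possible values of $\sigma_{[m]}$, classify the other nodes by the Bayes rule without profiles and put the result into $\mathcal L$. In both cases $\log|\mathcal L|=o(n\kappa)$. By Markov's inequality, for any fixed $c_1>0$ the list contains some $\tau^0$ with $\Ham(\sigma,\tau^0)\le c_1\gamma n$, except with probability $O(\delta)$.

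Let $\hat\tau\in\mathcal L$ maximize the likelihood $\Lambda_\tau$ of $(\Omega_0,\mb A_{\Omega_0})$. Given $(\sigma,\mb X)$, the inequalities of Markov, Cauchy--Schwarz and Jensen yield
\begin{align}
\P(\Lambda_\tau\ge\Lambda_{\tau^0})&\le\E(\Lambda_\tau/\Lambda_{\tau^0})^{1/4}
\le\bigl(\E\sqrt{\Lambda_\tau/\Lambda_\sigma}\bigr)^{1/2}\bigl(\E[\Lambda_\sigma/\Lambda_{\tau^0}]\bigr)^{1/4}\nonumber\\
&\le\exp\bigl(-\gamma B(\sigma,\tau)/8+C\gamma\kappa\Ham(\sigma,\tau^0)\bigr).\label{eq:select}
\end{align}
In the last step, the two expectations are products over pairs of $1-\gamma h^2/4$ and of $1+\gamma\chi^2/2$, and we used Lemma~\ref{lem:basic}(a). Let $\sigma$ be balanced, $\loss(\sigma,\tau)>\gamma n/2$, and $c_1$ small. By Lemma~\ref{lem:sep} the bound is then at most $e^{-c\gamma^2n\kappa}$, so we can sum it over $\mathcal L$.

Let $\mathcal G$ be the event that $\loss(\sigma,\hat\tau)\le\gamma n/2$, every community $k$ has at least $(\alpha_k-\gamma)n$ nodes, and every node lies in at most $\gamma n$ pairs of $\Omega_0$. The last two conditions fail with exponentially small probability, so $\P(\mathcal G^c)\lesssim\delta$. On $\mathcal G$, let $U$ be the first permutation that attains $\loss(\sigma,\hat\tau)$. Off $\mathcal G$, let $U$ be a failure symbol. Put
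\[
\mathcal D:=(\mb X,\Omega_0,\mb A_{\Omega_0},U),
\]
and let $\nu$ be the law of $\sigma$ given $\mathcal D$. Since $U$ is a function of $(\sigma,\mb X,\Omega_0,\mb A_{\Omega_0})$, conditioning on $\mathcal D$ does not change the law of $(\mb A_\Omega,Z)$ given $\sigma$ and $\Omega$. On $\mathcal G$, the support of $\nu$ has Hamming diameter at most $\gamma n$.

\subsection{Part 3: the network is as informative as $Z$}

Fix a value of $\mathcal D$ in $\mathcal G$, and write $I_\nu,H_\nu$ for information and entropy under $\nu$. Let $\mb A^u$ show each pair of $\Omega$, with its label, independently with probability $u$. Let $Y^v$ consist of profiles of intensity $v$ of all nodes. Define
\[
F(u,v):=I_\nu(\sigma;\mb A^u,Y^v).
\]
A profile of node $i$ is equivalent to a Poisson$(vn\alpha_k)$ number of draws from $P_{\sigma_ik}$ for each $k$. So $F$ is a polynomial in $u$ and a Poisson mixture of bounded terms in $v$. In particular it is smooth.

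Let $\nu'$ be the posterior given $(\mb A^u,Y^v)$, and let $J,J_k$ be as in Lemma~\ref{lem:pairs}. Differentiating a Poisson mean adds one draw, so
\[
\partial_vF=\E\sum_i\sum_kn\alpha_kJ_k(\nu'_i).
\]
Let $\mb A^u_{-ij}$ omit the pair $ij$, and let $\tilde A_{ij}$ be a fresh draw from $P_{\sigma_i\sigma_j}$. Then
\[
\partial_uF=\sum_{ij\in\Omega}I_\nu(\sigma;\tilde A_{ij}\mid\mb A^u_{-ij},Y^v)
\ge\sum_{ij\in\Omega}I_\nu(\sigma;\tilde A_{ij}\mid\mb A^u,Y^v)=\E\sum_{ij\in\Omega}J(\nu'_{ij}).
\]
The inequality holds because, for data $O$ independent of $\tilde A_{ij}$ given $\sigma$,
\begin{equation}\label{eq:submod}
I(\sigma;\tilde A_{ij}\mid O)=H(\tilde A_{ij}\mid O)-H(\tilde A_{ij}\mid\sigma),
\end{equation}
which decreases when $O$ is enlarged.

The support of $\nu'$ lies in that of $\nu$. So Lemma~\ref{lem:pairs} gives $\partial_uF\ge(1-\xi)\partial_vF$. Integrating along the segment from $(0,(1-\xi)^2)$ to $(1-\xi,0)$, and using $\partial_vF\ge0$, we obtain
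\begin{equation}\label{eq:AY}
I_\nu(\sigma;\mb A^{1-\xi})\ge I_\nu(\sigma;Y^{1-2\xi}).
\end{equation}

Next we replace $Y^{1-2\xi}$ by $Z$, one node at a time. If $O_i$ is the observation at node $i$ and $O_{-i}$ collects the others, then
\[
H_\nu(\sigma\mid O_i,O_{-i})=H_\nu(\sigma_i\mid O_i,O_{-i})+H_\nu(\sigma\mid\sigma_i,O_{-i}).
\]
The second term does not involve the channel at $i$. To the first we apply Lemma~\ref{lem:single}, with $p$ the law of $\sigma_i$ given $O_{-i}$. Each replacement lowers the entropy by at most $K\rho e^{-E'}$. With \eqref{eq:AY} and $\rho\le2\kappa/E$, this gives
\begin{equation}\label{eq:AZ}
I_\nu(\sigma;\mb A^{1-\xi})\ge I_\nu(\sigma;Z)-Cn\kappa\delta .
\end{equation}

\subsection{Part 4: from information to error}

By the chain rule and Lemma~\ref{lem:basic}(a),(c),
\[
I_\nu(\sigma;\mb A^1)\le I_\nu(\sigma;Z)+I_\nu(\sigma;\mb A^1\mid Z)\le I_\nu(\sigma;Z)+C\kappa\,\E[\Ham(\sigma,\tau^Z)\mid\mathcal D].
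\]
Subtracting \eqref{eq:AZ}, we find that on $\mathcal G$,
\[
I_\nu(\sigma;\mb A^1\mid\mb A^{1-\xi})\le C\kappa\,\E[\Ham(\sigma,\tau^Z)\mid\mathcal D]+Cn\kappa\delta .
\]
Off $\mathcal G$ the left side is at most $Cn\kappa$, by the same lemma. Let $O=(\mb X,\Omega_0,\mb A_{\Omega_0},\mb A^{1-\xi})$. We average over $\mathcal D$ and use \eqref{eq:Z}, $H(U)\le\log(K!+1)$ and $n\kappa\delta\ge1$:
\[
I(\sigma;\mb A\mid O)\le H(U)+I(\sigma;\mb A\mid O,U)\lesssim n\kappa\delta .
\]

For a lower bound, condition on the sets of observed pairs, which are independent of $(\sigma,\mb X,\mb A)$. Expand $I(\sigma;\mb A\mid O)$ by the chain rule over the unobserved pairs. By \eqref{eq:submod}, the term of the pair $ij$ is at least $I(\sigma;\tilde A_{ij}\mid\mb X,\mb A)$. Each pair is unobserved with probability at least $\xi/2$. Lemmas~\ref{lem:basic}(c) and~\ref{lem:sep} now give
\[
I(\sigma;\mb A\mid O)\ge\frac\xi8\,\E B(\sigma,\sigma')\ge\frac\xi8\bigl(c\kappa\,\E\loss(\sigma,\sigma')-C\bigr).
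\]
Hence $\E\loss(\sigma,\sigma')\lesssim n\delta$, as required.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{Parameters.}
Put $\rho=m/n$ and $\xi=\eps/50$. Choose $a\ne b$ with $\kappa_{ab}=\kappa$. We define $u\ge0$ and $v\to\infty$ in two cases.

\emph{Case 1: $\rho E\ge(1+\eps/2)\kappa$.} This includes $t=0$. Take $u=0$ and $v=(1-\xi)E$.

\emph{Case 2: $\rho E<(1+\eps/2)\kappa$.} The hypotheses give $t\ge\eps/2$, $\rho\ge\eps$ and $(1+\eps)\kappa\le E\le2\kappa/\eps$. Take
\[
u=(1-\xi)t\kappa,\qquad\psi=\max_{0\le s\le1}\{tD_{ab}(s)-su\},\qquad v=E-\psi/2-u .
\]
Lemma~\ref{lem:basic}(b) gives $c\xi^2t\kappa\le\psi\le\xi\kappa$. In particular $v\ge(\eps-\xi)\kappa$.

In both cases, for some constant $c_\eps>0$,
\begin{equation}\label{eq:uv}
u+v\le(1-2c_\eps)E,\qquad\rho v+u\ge(1+\eps/3)\kappa .
\end{equation}

\paragraph{The family.}
An attribute is a pair $(y,z)\in[K]\times\{0,1\}^M$. Here $y$ is a declared community and $z$ lists $M$ rare features, of which an unknown one $\theta\in[M]$ matters. We specify the joint law of the attribute and the community. Draw $y$ from $\boldsymbol\alpha'$ and, independently, i.i.d.\ Bernoulli$(e^{-v})$ coordinates of $z$. The community equals $y$, with one exception: if $y=b$ and $z_\theta=1$, it is changed to $a$ with probability $e^{-u}$. A node so changed is called exceptional. Set
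\[
\alpha_b'=\frac{\alpha_b}{1-e^{-u-v}},\qquad\delta=\alpha_b'e^{-u-v},\qquad\alpha'_a=\alpha_a-\delta,\qquad M=\lceil e^{(1-2\xi)m\delta v}\rceil,
\]
and $\alpha'_k=\alpha_k$ for the other $k$. The community then has law $\boldsymbol\alpha$, and a node is exceptional with probability $\delta$. Note that $m\delta\ge\alpha_bm^\eps$. The conditional laws of the attribute, for $\theta\in[M]$, form $\mathcal F$.

\paragraph{The supervised risk.}
At least $(1-\xi)m\delta$ training nodes are exceptional, except with probability $e^{-\xi^2m\delta/2}$. In that event, the probability that some feature other than $\theta$ is present in all of them is at most $(M-1)e^{-(1-\xi)m\delta v}\le e^{-\xi m\delta v}$. So the training nodes identify $\theta$, except with probability $\zeta\le\exp(-m^{\eps/2})$.

In Case 1, $\theta$ and the attribute determine the community, so $S_t(m)\le S_0(m)\le\zeta$. In Case 2, only a node with $y=b$ and $z_\theta=1$ is in doubt. By the Chernoff bound, the Bayes test based on its profile errs with probability at most $\min_se^{-u(1-s)-tD_{ab}(s)}=e^{-u-\psi}$. Hence $S_t(m)\le\zeta+e^{-u-v-\psi}\le e^{-E}$.

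\paragraph{The misclassification rate.}
Let $\theta$ be uniform. It is independent of $\mb X$. With $\mb y=(y_1,\dots,y_n)$, Lemma~\ref{lem:basic}(a),(c) gives
\begin{equation}\label{eq:Iup}
I(\sigma;\mb A\mid\mb X)\le\E\KL(P_\sigma\Vert P_{\mb y})\le n\delta\kappa_{ab}+Cn\delta^2\kappa=(1+o(1))n\delta\kappa .
\end{equation}
The two terms come from the pairs with one and with two exceptional nodes.

Let $j=m$ in Case 1 and $j=n$ in Case 2. By Fano's inequality and \eqref{eq:uv},
\begin{align*}
H(\sigma_{[j]}\mid\mb X)&=I(\theta;\sigma_{[j]}\mid\mb X)+H(\sigma_{[j]}\mid\mb X,\theta)\ge(1-\zeta)\log M-\log2+j\delta u\\
&\ge(1-3\xi)n\delta(\rho v+u)\ge(1+\eps/4)n\delta\kappa .
\end{align*}
In both cases $jE\le2n\kappa/\eps$. Subtracting \eqref{eq:Iup} therefore gives $H(\sigma_{[j]}\mid\mb X,\mb A)\ge\eps^2j\delta E/10$. If $r$ is the Bayes misclassification rate, Lemma~\ref{lem:basic}(d) with $\lambda=2E$ bounds the same entropy by $\log K!+j(2Er+Ke^{-2E})$. Since $j\delta\to\infty$ and $e^{-2E}=o(\delta)$, we get $R\ge r\ge\eps^2\delta/30$. By \eqref{eq:uv} this exceeds $e^{-(1-c_\eps)E}$ for large $n$.\qed

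\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\paragraph{Proof of (i).}
We may assume $m\le n\kappa$. Put $r=\E\loss(\sigma,\sigma')/n$, $T=\sigma_{[m]}$ and $T'=\sigma'_{[m]}$. Let $\tau=\tau(\mb X,T)$ be the nodewise Bayes estimate of $\sigma$, so that $\E\Ham(\sigma,\tau)\le nS_0(m)$. Put $\tau'=\tau(\mb X,T')$, and let $Q$ be the law of $\mb A$ given $(\mb X,T,T')$. By convexity of $\KL$ and Lemma~\ref{lem:basic}(a),
\[
\E\KL(Q\Vert P_\tau)=I(T';\mb A\mid\mb X,T)+\E\KL\bigl(\mathrm{Law}(\mb A\mid\mb X,T)\Vert P_\tau\bigr)\le H(T'\mid T)+Cn\kappa S_0(m).
\]
Exchanging $\sigma$ and $\sigma'$ preserves the joint law, so $\E\KL(Q\Vert P_{\tau'})$ has the same value. By Jensen's inequality,
\[
\KL(Q\Vert P_\tau)+\KL(Q\Vert P_{\tau'})\ge-2\log\sum\sqrt{P_\tau P_{\tau'}}\ge B(\tau,\tau').
\]
As $\sqrt B$ satisfies the triangle inequality, $\E B(\sigma,\sigma')\le6H(T'\mid T)+Cn\kappa S_0(m)$. Lemmas~\ref{lem:sep} and~\ref{lem:basic}(d) give, for all $\lambda\ge0$,
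\[
n\kappa r\le C\bigl(1+m\lambda r+me^{-\lambda}+n\kappa S_0(m)\bigr).
\]
Take $\lambda=n\kappa/(2Cm)$ and solve for $r$.

\paragraph{Aligning an estimator.}
For the other two parts, let $\hat\sigma$ be a Bayes estimator, with rate $r\le R$. We claim that $\sigma_n$ can be predicted from $(\mb X,\mb A,\sigma_{[j]})$ with error at most
\begin{equation}\label{eq:align}
Cr+Ce^{-cj}.
\end{equation}
Let $\pi$ and $\hat\pi$ be the first permutations that best match $\hat\sigma$ to $\sigma$ on $[n]$ and on $[j]$. We predict $\hat\pi(\hat\sigma_n)$. Put $\alpha_*=\min_k\alpha_k$. Except with probability $Cr+Ce^{-cn}$, $\sigma$ is balanced and $\pi$ makes at most $\alpha_*n/8$ mistakes. Every other permutation then makes at least $3\alpha_*n/8$. Given the empirical law of the pairs $(\sigma_i,\hat\sigma_i)$, the first $j$ of them are a sample without replacement. By Hoeffding's inequality, $\hat\pi=\pi$ except with probability $Ce^{-cj}$. This proves \eqref{eq:align}.

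\paragraph{Proof of (ii).}
We may assume $n\kappa\ge1$. Put $j=\lceil n\kappa\rceil$. Let $\mb e\in\mathbb R^K$ be the indicator vector of $\sigma_n$. For data $O$, put $\mathrm{mmse}(O)=\E\|\mb e-\E[\mb e\mid O]\|_2^2$. This lies between the Bayes error and twice the Bayes error.

Fix a pair of nodes, and data $O$ that are independent of its label given $\sigma$. Let $w$ be the law, given $O$, of the two communities $x\in[K]^2$. Put $\bar P=\sum_xw_xP_x$ and $g(x)=\E[\mb e\mid O,x]-\E[\mb e\mid O]$. Observing the label $l$ changes the conditional mean by $\sum_xw_xg(x)(P_x(l)/\bar P(l)-1)$. By Cauchy--Schwarz and Lemma~\ref{lem:basic}(a), the mean square of this change is at most $\beta\sum_xw_x\|g(x)\|_2^2$, where $\beta=C_1\kappa/n$. So the mmse does not increase if the label is replaced by an observation that reveals both communities with probability $\beta$.

Make this replacement for every pair in turn. The revealed set is independent of $(\sigma,\mb X)$. It contains node $n$ with probability at most $C_1\kappa$, and its expected size is at most $C_1n\kappa$. Take the constant $C$ in (ii) to be at least $4C_1+2$. Then with probability at least $1/2$, this set together with $[j]$ avoids node $n$ and has at most $m$ elements. Thus $\mathrm{mmse}(\mb X,\mb A,\sigma_{[j]})$ is at least half the Bayes error with $m$ training nodes. Combine this with \eqref{eq:align} and take the supremum over priors.

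\paragraph{Proof of (iii).}
A classifier that knows $\sigma_{[n-1]}$ can simulate the labels of all pairs that avoid node $n$. Its profile of intensity $1+\xi$ supplies a Poisson$((1+\xi)n\alpha_k)$ number of independent draws from $P_{\sigma_nk}$. Except with probability $Ce^{-c\xi^2n}$, this number is at least the size of community $k$ for every $k$. The classifier can then simulate all of $\mb A$. Apply \eqref{eq:align} with $j=n-1$ and take the supremum over priors.\qed

\section{Proofs of the corollaries and of Remark~\ref{rem:P}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
The upper bound is Theorem~\ref{thm:main} with $t=1$. The profile alone gives $S_1(n-1)\le Ce^{-c\kappa}$ by Lemma~\ref{lem:test}, so $\kappa\le CE$. By \eqref{eq:thin}, $S_{1+\xi}(n-1)\ge e^{-(1+C\xi)E}$ for fixed $\xi$ and large $n$. Now apply Theorem~\ref{thm:two}(iii) and $E=o(n)$.
\end{proof}

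\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Choose $m$ with $d+E=o(m)$ and $m(1+E/\kappa)=o(n)$. Estimate the parameters by the class means and the pooled covariance of the training nodes. Classify by maximizing the estimated joint likelihood of the attribute and the profile. This rule is affine invariant, so let $\boldsymbol\Sigma=\mb I_d$.

By the standard Gaussian tail bounds, with probability at least $1-Ce^{-E}$ all estimates are within $\zeta=C\sqrt{(d+E)/m}=o(1)$ of the truth, in Euclidean and operator norm. Condition on such a training set. For a node of community $a$, the estimated attribute log-likelihood ratio of $b$ against $a$ is Gaussian. Its mean is $-\Delta_{ab}^2/2$ and its variance is $\Delta_{ab}^2$, both up to $O(\zeta(1+\Delta_{ab}^2))$. By the Chernoff bound, $b$ is preferred to $a$ with probability at most
\[
\exp\Bigl(-\max_s\Bigl\{D_{ab}(s)+\frac{s(1-s)}2\Delta_{ab}^2\Bigr\}+C\zeta(1+\Delta_{ab}^2)\Bigr).
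\]
The maximum is at least $\max\{E,\Delta_{ab}^2/8\}$. Hence $S_1(m)\le e^{-(1-o(1))E}$.

Conversely, apply Lemma~\ref{lem:test} at $(\boldsymbol\mu^0,\mb I_d)$ to the pair attaining $E$. The variance there is at most $C\kappa+\Delta_{ab}^2\le CE$, so $S_1(n-1)\ge ce^{-E-C\sqrt E}$. Corollary~\ref{cor:exp} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For the first claim use Theorem~\ref{thm:main} with $t=1$ and $E=(1+\eps)\log n$. For the second use Theorem~\ref{thm:sharp}, with $\eps/3$ in place of $\eps$, at $t=0$, $m=\lceil(1-\eps/3)n\rceil$ and $E=(1-\eps/3)\log m$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:P}]
Take a net $\mathcal N$ inside the class, of size $n^{O(1)}$ and entrywise mesh $n^{-6}$. Moving $\mb P$ to the net changes the law of the data by $O(n^{-4})$ in total variation. When $n\kappa\ge1$, it changes $\kappa$ by a bounded factor, since $\KL$ and $h^2$ are comparable. So let $\mb P\in\mathcal N$.

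Hold out each pair with a small probability $\gamma$. The remaining data form a CLSBM with one more edge label, in which $\kappa$ and the profile intensity are multiplied by $1-\gamma$. Its minimax rate is at most $e^{-(1-C\gamma)E}+O(1/(n\kappa))$. This follows from \eqref{eq:thin} and Theorem~\ref{thm:main} if $\kappa\le CE$, and from Theorem~\ref{thm:two}(i) otherwise. The bound is uniform over $\mathcal N$, because it holds along every sequence.

For each $\mb P'\in\mathcal N$, run the minimax estimator for $\mb P'$ on the remaining data. List all $(\tau,\mb P')$ with $\tau$ a relabeling of its output, and select the one with the largest held-out likelihood. Except with exponentially small probability, any two nodes are joined by held-out pairs to at least $c\gamma^2n$ common nodes of each community. The proof of Lemma~\ref{lem:sep} then bounds the held-out part of $B(\sigma,\tau)$ below by $c\gamma^2\kappa\loss(\sigma,\tau)$. That proof is unchanged when $\tau$ is evaluated with $\mb P'$.

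Let $w_0$ be the loss of the output for $\mb P$. Argue as in \eqref{eq:select}, conditionally on $\sigma$, the held-out set and the remaining data. The selected assignment has loss at least $w$ with probability at most $n^{O(1)}\exp(-c\gamma^2\kappa w+C\kappa w_0)$. Integrating over $w$ bounds its expected loss by $O(w_0+\kappa^{-1}\log n)$.
\end{proof}

\section{Technical lemmas}\label{app:lem}

\begin{lemma}[Elementary bounds]\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] For $Q,Q'$ in the convex hull of $\{P_{ab}\}$, the quantities $\KL$, $\chi^2$, $h^2$ and $\sum_lQ(l)\log^2(Q(l)/Q'(l))$ agree up to constant factors and are at most $C\kappa/n$. Moreover $\kappa\le Cn$, and $B(\sigma,\tau)\le\KL(P_\sigma\Vert P_\tau)\le C\kappa\Ham(\sigma,\tau)$.
\item[(b)] For $a\ne b$, we have $\KL(W_a^t\Vert W_b^t)=t\kappa_{ab}$, $\chi^2(W_a^t\Vert W_b^t)\le e^{Ct\kappa}-1$ and $\sum(W_a^t)^{1-s}(W_b^t)^s=e^{-tD_{ab}(s)}$. The function $D_{ab}$ vanishes at $0$ and $1$, and
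\[
D_{ab}'(0)=\kappa_{ab},\qquad D'_{ab}(1)=-\kappa_{ba},\qquad c\kappa\le-D_{ab}''\le C\kappa .
\]
\item[(c)] The mutual information $I$ of a channel $x\mapsto V_x$ with input law $w$ satisfies, for every $Q$,
\[
\tfrac14\sum_{x,y}w_xw_yh^2(V_x,V_y)\le I\le\sum_xw_x\KL(V_x\Vert Q).
\]
\item[(d)] If $\omega$ and $\hat\omega$ lie in a set of at most $K$ values, then $H(\omega\mid\hat\omega)\le\lambda\P(\omega\ne\hat\omega)+Ke^{-\lambda}$ for all $\lambda\ge0$. If the pairs $(\sigma_i,\hat\sigma_i)$ are exchangeable and $\E\loss(\sigma,\hat\sigma)=nr$, then $H(\sigma_{[j]}\mid\hat\sigma_{[j]})\le\log K!+j(\lambda r+Ke^{-\lambda})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All likelihood ratios lie in $[1/\eta,\eta]$. So each quantity is comparable to $\sum_l(Q(l)-Q'(l))^2/Q(l)$, and $\kappa\le n\log\eta$. Assumption~\ref{ass} gives $h^2(P_{ak},P_{bk})\le C\kappa/n$. The triangle inequality for $h$ and the convexity of $h^2$ extend this to the convex hull. Finally, $h^2\le\KL$, and at most $n\Ham(\sigma,\tau)$ pairs contribute to $\KL(P_\sigma\Vert P_\tau)$.

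(b) These are the formulas for Poisson divergences, combined with (a) and
\[
-D_{ab}''(s)=n\sum_{k,l}\alpha_kP_{ak}(l)^{1-s}P_{bk}(l)^s\log^2\frac{P_{ak}(l)}{P_{bk}(l)} .
\]

(c) The right side is minimized at the output law $\bar V$, where it equals $I$. For the left side use $\KL\ge h^2$ and $h^2(V_x,V_y)\le2h^2(V_x,\bar V)+2h^2(V_y,\bar V)$.

(d) Bound the entropy by the cross-entropy with the law that is proportional to $1$ at $\hat\omega$ and to $e^{-\lambda}$ elsewhere. For the second claim, first condition on the optimal permutation.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
If $n\ge C$ and $\sigma$ is balanced, then $B(\sigma,\tau)\ge c\kappa\loss(\sigma,\tau)$ for all $\tau$. Consequently $\E B(\sigma,\hat\sigma)\ge c\kappa\,\E\loss(\sigma,\hat\sigma)-C$ for every $n$ and every estimator.
\end{lemma}
\begin{proof}
Put $b_i=\sum_{j\ne i}h^2(P_{\sigma_i\sigma_j},P_{\tau_i\tau_j})$, so that $\sum_ib_i=2B(\sigma,\tau)$. If $\tau_i=\tau_{i'}$ but $\sigma_i\ne\sigma_{i'}$, then
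\[
2b_i+2b_{i'}\ge\sum_{j\ne i,i'}h^2(P_{\sigma_i\sigma_j},P_{\sigma_{i'}\sigma_j})\ge4c_1\kappa
\]
for a constant $c_1>0$. Call $i$ bad if $b_i\ge c_1\kappa$, and let $N$ be the number of bad nodes. On the other nodes, $\sigma_i$ is a function of $\tau_i$. If $N<\min_k\alpha_kn/2$, this function is onto $[K]$. It is then a permutation, and $\loss(\sigma,\tau)\le N$. Otherwise $\loss(\sigma,\tau)\le n\le CN$. As $c_1\kappa N\le2B(\sigma,\tau)$, the first claim follows. The second uses $\kappa\le Cn$ and the fact that $\sigma$ is unbalanced with probability at most $Ce^{-cn}$.
\end{proof}

For a law $p$ on $[K]$, let $\err_t(p)$ be the Bayes error for predicting $\omega\sim p$ from $Y^t\sim W^t_\omega$. Put
\[
\phi_t(p):=\max_{a\ne b}\ \inf_{0<s<1}p_a^{1-s}p_b^se^{-tD_{ab}(s)} .
\]
The next lemma is the tilting argument of \cite{SGB}.

\begin{lemma}[Testing]\label{lem:test}
Let $g_0,g_1$ be positive integrable functions, and put $z_s=\int g_0^{1-s}g_1^s$. Suppose that $\log(g_1/g_0)$ has variance at most $v$ under each density $g_0^{1-s}g_1^s/z_s$, $0\le s\le1$. Then
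\[
e^{-\sqrt v}\min_sz_s\le\int\min(g_0,g_1)\le\min_sz_s .
\]
In particular, for $0\le t'\le t\le2$ we have $e^{-C\sqrt\kappa}\phi_t(p)\le\err_t(p)\le K^2\phi_t(p)$, and
\begin{equation}\label{eq:thin}
S_{t'}(m)\le K^2e^{C(t-t')\kappa+C\sqrt\kappa}S_t(m).
\end{equation}
\end{lemma}
\begin{proof}
The upper bound is immediate. Let $s$ minimize $z_s$, let $\E_s$ be the expectation under the tilted density, and put $\Lambda=\log(g_1/g_0)$. Then
\[
\int\min(g_0,g_1)=z_s\,\E_s\min\bigl(e^{-s\Lambda},e^{(1-s)\Lambda}\bigr).
\]
The mean $\E_s\Lambda$ is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case the minimum is at least $e^{-|\Lambda-\E_s\Lambda|}$. Jensen's inequality gives the lower bound.

For $g_0=p_aW_a^t$ and $g_1=p_bW_b^t$, the variance is $-tD_{ab}''(s)\le C\kappa$. The error $\err_t(p)$ lies between the maximum and the sum of $\int\min(g_0,g_1)$ over $a\ne b$. This gives the second claim. Finally $\phi_{t'}\le e^{C(t-t')\kappa}\phi_t$. Apply these bounds to the law $p$ of $\sigma_n$ given $(\mb X,\sigma_{[m]})$, average, and take the supremum over priors to get \eqref{eq:thin}.
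\end{proof}

\begin{lemma}[Pairs versus nodes]\label{lem:pairs}
For a law $w$ on $[K]^2$, let $J(w)$ be the mutual information of the channel $(a,b)\mapsto P_{ab}$. For a law $p$ on $[K]$, let $J_k(p)$ be that of the channel $a\mapsto P_{ak}$. Let $\gamma n\ge1$, and let $\nu$ be a law on $[K]^n$ with marginals $\nu_i,\nu_{ij}$. Suppose that its support has Hamming diameter at most $\gamma n$, and that every assignment in the support has at least $(\alpha_k-\gamma)n$ nodes in each community $k$. If $\Omega$ omits at most $\gamma n$ pairs at each node, then
\[
\sum_{ij\in\Omega}J(\nu_{ij})\ge(1-C\gamma)\sum_i\sum_kn\alpha_kJ_k(\nu_i).
\]
\end{lemma}
\begin{proof}
Let $\tau_i$ be a mode of $\nu_i$. Put $q_i=\nu(\sigma_i\ne\tau_i)$ and $q_{ij}=\nu(\sigma_i\ne\tau_i,\sigma_j\ne\tau_j)$. For $\sigma^0$ in the support, $\sum_i\nu(\sigma_i\ne\sigma_i^0)\le\gamma n$, and every $i$ with $\tau_i\ne\sigma_i^0$ contributes at least $1/2$. So $\Ham(\sigma^0,\tau)\le2\gamma n$ on the whole support. Hence
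\begin{equation}\label{eq:q}
\sum_{j\ne i}(q_{ij}+q_iq_j)\le4\gamma nq_i .
\end{equation}

Write $P_w=\sum_{x\in[K]^2}w_xP_x$. In directions $z,z'$ of total mass zero, the first two derivatives of $J$ at $w$ are
\[
\sum_xz_x\KL(P_x\Vert P_w)\qquad\text{and}\qquad-\sum_{x,y}z_xz'_y\sum_l\frac{(P_x(l)-P_w(l))(P_y(l)-P_w(l))}{P_w(l)} .
\]
By Lemma~\ref{lem:basic}(a), their absolute values are at most $C(\kappa/n)\|z\|_1$ and $C(\kappa/n)\|z\|_1\|z'\|_1$.

Let $\mb e_a$ be the point mass at $a$, and put $z_i=\nu_i-\mb e_{\tau_i}$, so that $\|z_i\|_1=2q_i$. The difference
\[
\nu_{ij}-\nu_i\otimes\nu_j=\E_\nu[(\mb e_{\sigma_i}-\mb e_{\tau_i})\otimes(\mb e_{\sigma_j}-\mb e_{\tau_j})]-z_i\otimes z_j
\]
has $\ell_1$ norm at most $4(q_{ij}+q_iq_j)$. Next consider $g(u,v)=J((\mb e_{\tau_i}+uz_i)\otimes(\mb e_{\tau_j}+vz_j))$ on $[0,1]^2$. It satisfies $g(0,0)=0$, $g(1,0)=J_{\tau_j}(\nu_i)$, $g(0,1)=J_{\tau_i}(\nu_j)$ and $|\partial_u\partial_vg|\le C(\kappa/n)q_iq_j$. Together these facts give
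\[
J(\nu_{ij})\ge J_{\tau_j}(\nu_i)+J_{\tau_i}(\nu_j)-C\frac\kappa n(q_{ij}+q_iq_j).
\]
For each $i$ and $k$, at least $(\alpha_k-5\gamma)n$ nodes $j$ have $ij\in\Omega$ and $\tau_j=k$. By Lemma~\ref{lem:basic}(a),(c), $J_k(\nu_i)\le Cq_i\kappa/n$. Summing over $\Omega$ and using \eqref{eq:q}, we get
\[
\sum_{ij\in\Omega}J(\nu_{ij})\ge\sum_i\Bigl(\sum_kn\alpha_kJ_k(\nu_i)-C\gamma\kappa q_i\Bigr).
\]
Since $\nu_i(\tau_i)\ge1/K$, the same lemma gives $\sum_kn\alpha_kJ_k(\nu_i)\ge c\kappa q_i$. The claim follows.
\end{proof}

\begin{lemma}[Profiles versus training nodes]\label{lem:single}
Fix $\xi\in(0,1/10)$. Let $E'\to\infty$, $\rho\ge0$, $\limsup\rho<1$ and $0\le t'\le1-3\xi$, and assume \eqref{eq:slack}. Suppose that $\kappa\to\infty$, or that $\kappa$ is bounded and $t'=0$. Then for all large $n$ and every law $p$ of $\omega\in[K]$,
\begin{equation}\label{eq:single}
H(\omega\mid Y^{1-2\xi})\le(1-\rho)H(\omega\mid Y^{t'})+K\rho e^{-E'} .
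\end{equation}
\end{lemma}
\begin{proof}
Put $t_1=1-2\xi$, $t_2=1-3\xi$ and $\bar W^t=\sum_ap_aW_a^t$. All estimates below are uniform in $p$.

\emph{Bounded $\kappa$.} We must show that $I:=I(\omega;Y^{t_1})\ge\rho H(\omega)-K\rho e^{-E'}$. Let $b$ be a mode of $p$ and $q=1-p_b$. By Lemma~\ref{lem:basic}(b), $\KL\le\chi^2$ and convexity,
\[
I=\sum_ap_a\KL(W_a^{t_1}\Vert W_b^{t_1})-\KL(\bar W^{t_1}\Vert W_b^{t_1})\ge t_1\kappa q-q^2(e^{C\kappa}-1).
\]
So there is a constant $q_0>0$ such that $I\ge(1-5\xi)\kappa q\ge\rho E'q$ for $q\le q_0$. This suffices, because $H(\omega)\le E'q+Ke^{-E'}$ by Lemma~\ref{lem:basic}(d). For $q>q_0$, Lemma~\ref{lem:basic}(b),(c) gives $I\ge cq_0(1-e^{-c\kappa})$. This is of order $\kappa$, whereas $\rho H(\omega)\le(\kappa/E')\log K=o(\kappa)$.

\emph{Diverging $\kappa$.} Call $a$ \emph{light} if $p_a\le p_be^{-(1-4\xi)\kappa_{ab}}$ for some $b\ne a$, and \emph{heavy} otherwise. A mode is heavy. Let $T=\omega$ if $\omega$ is light, and $T=*$ otherwise. For every $t$,
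\[
H(\omega\mid Y^t)=H(T\mid Y^t)+\P(T=*)\,H(\omega\mid Y^t,T=*).
\]
We prove \eqref{eq:single} for the second term without the additive error, and for the first term with it.

\emph{The heavy values.} Let $p^*$ be the law of $\omega$ given $T=*$. If only one value is heavy, there is nothing to prove. For heavy $a\ne b$, consider the concave function $g(s)=t_2D_{ab}(s)-s\log(p_b/p_a)$. It satisfies $g'(0)\ge\xi\kappa$, $g'(1)\le-\xi\kappa$ and $|g''|\le C\kappa$. So its maximizer lies in $[c\xi,1-c\xi]$, where $D_{ab}\ge c\xi\kappa$. Evaluating at this point gives
\[
\phi_{t_1}(p^*)\le e^{-c\xi^2\kappa}\phi_{t_2}(p^*).
\]
Heavy values have probability at least $e^{-C\kappa}$, so $\phi_{t_2}(p^*)\ge e^{-C\kappa}$. Apply Lemma~\ref{lem:basic}(d), with $\lambda$ a large multiple of $\kappa$, and then Lemma~\ref{lem:test}:
\[
H(\omega\mid Y^{t_1},T=*)\le\lambda\err_{t_1}(p^*)+Ke^{-\lambda}=o\bigl(\err_{t_2}(p^*)\bigr).
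\]
Moreover $\err_{t_2}(p^*)\le\err_{t'}(p^*)\le H(\omega\mid Y^{t'},T=*)$, since a profile can be thinned and an entropy is at least one minus the largest probability. As $1-\rho$ is bounded away from zero, the second term is dealt with.

\emph{The light values.} It remains to show that
\begin{equation}\label{eq:light}
I(T;Y^{t_1})\ge\rho H(T)+(1-\rho)I(T;Y^{t'})-K\rho e^{-E'} .
\end{equation}
For light $a$ put
\[
v_a:=\min_{b\ne a}\bigl\{(1-4\xi)\kappa_{ab}+\log(1/p_b)\bigr\}.
\]
Then $p_a\le e^{-v_a}$. Taking $b$ to be a mode shows that $v_a\le C\kappa$. Let $G_a$ be the event that $\log(W_a^{t_1}/W_b^{t_1})\ge(1-4\xi)\kappa_{ab}$ for all $b\ne a$. Under $W_a^{t_1}$, this log-likelihood ratio has mean $t_1\kappa_{ab}$ and variance at most $C\kappa$. So $W_a^{t_1}(G_a)=1-O(1/\kappa)$ by Chebyshev's inequality. On the other hand,
\[
\bar W^{t_1}(G_a)\le p_a+\sum_{b\ne a}p_be^{-(1-4\xi)\kappa_{ab}}\le Ke^{-v_a}.
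\]
By data processing, $\KL(W_a^{t_1}\Vert\bar W^{t_1})\ge v_a-O(1)$. The left side of \eqref{eq:light} is therefore at least $\sum_{a\text{ light}}p_a(v_a-O(1))$.

For the right side, put $q=\P(T\ne*)$. Lemma~\ref{lem:basic}(d) gives $H(T)\le E'q+Ke^{-E'}$. The value $*$ contributes at most $(1-q)\log\frac1{1-q}\le q$ to $I(T;Y^{t'})$. For light $a$, let $b=b(a)$ attain $v_a$. Since $\bar W^{t'}\ge p_bW_b^{t'}$, we have $\KL(W_a^{t'}\Vert\bar W^{t'})\le t'\kappa_{ab}+\log(1/p_b)$. By \eqref{eq:slack}, the right side of \eqref{eq:light} is at most
\[
\sum_{a\text{ light}}p_a\bigl(\rho E'+(1-\rho)t'\kappa_{ab}+\log(1/p_b)+1\bigr)\le\sum_{a\text{ light}}p_a(v_a-\xi\kappa+1).
\]
As $\xi\kappa\to\infty$, this proves \eqref{eq:light}.
\end{proof}

\end{document}
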